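\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{geometry}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[A monotonicity formula for the Wasserstein flow of the perimeter]{A monotonicity formula for the Wasserstein gradient flow of the perimeter and its long-time behaviour}
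\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the one-phase Mullins--Sekerka flow in $\R^d$, $d\ge2$, through Otto's minimizing movement scheme, starting from an arbitrary bounded set of finite perimeter.
When components merge, part of the perimeter may persist as a hidden boundary, and the energy inequality then says little about the later evolution.
We prove that the flow has a second Lyapunov functional, which does not see the hidden boundary: the second moment of the phase is non-increasing at every step of the scheme and along every limit of vanishing time step.
The proof rests on a sharp inequality between the mean curvature and the torsion function of a set.
We deduce that, for each fixed time step, the scheme converges to a locally finite union of balls with disjoint closures.
For the limits of vanishing time step, every limit point at infinite time is an at most countable union of disjoint balls, and the hidden boundary becomes isotropic in time average; we do not prove that this limit point is unique.
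Finally, for a ball inside a concentric shell, we show that the scheme converges to the explicit solution uniformly in time, through the merger.
No convergence of the perimeters is assumed.
\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the behaviour of the one-phase Mullins--Sekerka flow after changes of topology.
In this flow, also known as the Hele-Shaw flow with surface tension, a set $E\subset\R^d$, $d\ge2$, moves with the normal velocity $v$ given by
\begin{equation}\label{eq:flow}
v=-\partial_\nu u\ \text{ on }\partial E,\qquad \Delta u=0\ \text{ in }E,\qquad u=H\ \text{ on }\partial E,
\end{equation}
where $\nu$ is the outer normal and $H$ is the sum of the principal curvatures.
\citet{Otto98} identified \eqref{eq:flow} as the Wasserstein gradient flow of the perimeter and proposed the scheme
\begin{equation}\label{eq:scheme}
E^n\in\argmin_{|E|=|E^{n-1}|}\Bigl\{\Per(E)+\frac1{2h}W_2^2(E,E^{n-1})\Bigr\}
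\end{equation}
with a time step $h>0$.
\citet{CL21} proved that its limits as $h\to0$, which we call \emph{flat flows}, solve \eqref{eq:flow} in a varifold sense.
They obtain the usual distributional formulation under the assumption that the perimeters converge.

The obstruction to this assumption is the \emph{hidden boundary} \citep{Roger05}, the part of the limiting interface that does not bound the limiting set.
It appears when components merge along a piece of their boundaries.
\citet{EI26} recently computed such mergers with oriented point clouds.
Their algorithm detects the hidden boundary and removes it, after which the merged set relaxes to a disk in their experiments.
It is natural to ask whether the scheme \eqref{eq:scheme} behaves in the same way.
The energy inequality does not decide this.
The perimeter that the limit loses at a merger may still be stored in thin gaps of the approximating sets, and it could be spent on a later deformation.
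Thus it is not even clear that a flat flow which has become a ball remains a ball.

The long-time results that we know of for bounded phases either are perturbative or concern other flows.
Classical solutions of \eqref{eq:flow} that start close to a disk converge to a disk \citep{CP93,MW25}.
For arbitrary initial sets, the asymptotics of volume-preserving mean curvature flow and of the two-phase Mullins--Sekerka flow have been studied in dimensions two and three by means of quantitative Alexandrov theorems \citep{JMPS23,JMOS24,FJM26}, and the time-discrete volume-preserving mean curvature flow converges to a finite union of equal balls in every dimension \citep{MPS22}.
In those flows the dissipation controls the oscillation of $H$ over the whole interface.
For \eqref{eq:flow} it controls $\nabla u$ only inside a set whose geometry may degenerate, and it does not compare different components.
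Indeed, every finite union of balls with disjoint closures is an equilibrium, whatever the radii.

Our aim is to control \eqref{eq:scheme} for all times and in all dimensions, with no assumption on the hidden boundary.
The flow conserves the volume and the barycentre, that is, the moments of order zero and one.
We show that it dissipates the next moment,
\[
I(E)\coloneqq\int_E|x|^2\dd x .
\]
The main idea is to attach a ball to each point of $E$.
Let $w$ be the torsion function of $E$, so that $-\Delta w=1$ in $E$ and $w=0$ on $\partial E$, and set
\[
c\coloneqq x+d\,\nabla w,\qquad R\coloneqq\sqrt{|x-c|^2+2d\,w},\qquad \D(E)\coloneqq\int_E\frac{|Dc|^2}{R}\dd x .
\]
On a ball, $c$ is the centre and $R$ is the radius.
On any set, $c$ is divergence-free and $R$ is subharmonic.
The second fact gives the sharp inequality
\begin{equation}\label{eq:intro-ineq}
(d-1)\Per(E)-d\int_{\partial E}H|\nabla w|\dd\Haus^{d-1}\ \ge\ \frac1d\,\D(E),
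\end{equation}
with no condition on the sign of $H$.
The first fact allows us to test the Euler--Lagrange equation of \eqref{eq:scheme} with $c$, and this produces the left-hand side of \eqref{eq:intro-ineq}.

Our first contribution is the resulting monotonicity formula (Theorem~\ref{thm:mono}).
For every bounded initial set of finite perimeter, every $h>0$ and every choice of minimizers,
\[
I(E^n)+W_2^2(E^n,E^{n-1})+\frac{2h}{d}\,\D(E^n)\le I(E^{n-1}),
\]
and $I$ is non-increasing along every flat flow.
In particular, balls are stable with a constant that does not depend on the perimeter of the perturbation (Corollary~\ref{cor:ball}).

Our second contribution is the long-time behaviour for the same initial sets.
Every limit point of a flat flow as $t\to\infty$ is an at most countable union of disjoint balls.
Moreover, any hidden boundary that survives in time average has uniformly distributed normals, so that it contains no pair of opposite sheets and exerts no force (Theorem~\ref{thm:flat}).
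For fixed $h$, the whole sequence $(E^n)_n$ converges to a locally finite union of balls with disjoint closures, and no hidden boundary remains (Theorem~\ref{thm:discrete}).

Our third contribution concerns the benchmark of \citet{EI26}, a ball inside a concentric shell.
We prove that \eqref{eq:scheme} converges as $h\to0$ to the explicit solution used there, uniformly for $t\in[0,\infty)$, although the perimeter of this solution jumps at the merger (Theorem~\ref{thm:merger}).

We work in the whole space, as \citet{CL21} do, and do not treat contact with a container.
Two questions remain open: whether a flat flow has only one limit point as $t\to\infty$, and whether the number of limiting balls is finite.

The closest precedent for the monotonicity is due to \citet[Theorem 2.1]{AB20}, who showed that the $L^2$ norm of the height decreases for smooth periodic graphs moving by \eqref{eq:flow}.
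The function $R^2$ is a multiple of the $P$-function of \citet{Weinberger71}.
The torsion function was used for Alexandrov's theorem by \citet{Reilly77}, and for its stability by \citet{CM17} and \citet{MP19}; these works involve $\int H|\nabla w|^2$ in place of $\int H|\nabla w|$.
The $BV$ estimate of \citet{DMSV16} for Wasserstein projections formally gives $\int H|\nabla w|\le\Per(E)$, whereas we need the sharp factor $(d-1)/d$.
The use of one flow to estimate another is in the spirit of \citet{MMS09}.

The paper is arranged as follows.
Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:defect} proves \eqref{eq:intro-ineq} and a rigidity result for $\D$.
Sections~\ref{sec:mono}, \ref{sec:longtime} and \ref{sec:merger} contain the three contributions in this order.
Appendix~\ref{app:step} proves the regularity of a single step.

\medskip\noindent\textit{Notation.}
Sets are identified up to Lebesgue null sets, and $E_k\to E$ means $|E_k\sd E|\to0$.
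We write $B_r(a)$ for an open ball, $B_r\coloneqq B_r(0)$, $\Per(E;U)$ for the perimeter in $U$, and $W_2(E,F)$ for the Wasserstein distance between $\chi_E\dd x$ and $\chi_F\dd x$.
The uniform probability measure on $S^{d-1}$ is $\omega$, the tangential divergence is $\Div_\tau\xi\coloneqq\Div\xi-\nu\cdot D\xi\,\nu$, and $|A|$ is the Frobenius norm of a matrix.
Integrals over boundaries are taken with respect to $\Haus^{d-1}$.
The symbol $\rightharpoonup$ denotes convergence of measures against compactly supported continuous functions.
The value of a constant $C$ may vary between occurrences.

\section{Discrete flows, flat flows and oriented varifolds}\label{sec:setting}

Throughout, $d\ge2$ and $E^0\subset\R^d$ is a bounded set of finite perimeter with volume $m>0$.
Sets of volume $m$ with bounded perimeters and bounded second moments form a relatively compact subset of $L^1(\R^d)$.
In particular, for such sets $W_2(E_k,F_k)\to0$ implies $|E_k\sd F_k|\to0$.

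\begin{definition}[Discrete flow and flat flow]
A \emph{step} from a bounded set $F$ of positive volume, with time step $h>0$, is a minimizer of $\Per(E)+\frac1{2h}W_2^2(E,F)$ among the sets with $|E|=|F|$.
A \emph{discrete flow} is a sequence $(E^n)_{n\ge0}$ in which $E^n$ is a step from $E^{n-1}$, and we write $E_h(t)\coloneqq E^{\lfloor t/h\rfloor}$.
A \emph{flat flow} is a family $(E(t))_{t\ge0}$ such that $E_{h_j}(t)\to E(t)$ for every $t\ge0$, for some discrete flows from $E^0$ with $h_j\to0$.
\end{definition}

Steps exist by the direct method, and they are bounded by Proposition~\ref{prop:step} below.
Comparison with the previous set gives
\begin{equation}\label{eq:energy}
\Per(E^n)+\frac1{2h}W_2^2(E^n,E^{n-1})\le\Per(E^{n-1}),
\end{equation}
and hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:length}
\sum_{l=n+1}^{n'}W_2(E^l,E^{l-1})\le\Bigl(2h(n'-n)\bigl(\Per(E^n)-\Per(E^{n'})\bigr)\Bigr)^{1/2}.
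\end{equation}
These estimates yield the existence of flat flows \citep[Lemma 1]{CL21}.

\begin{definition}[Oriented varifolds and isotropic hidden boundary]\label{def:iso}
An oriented varifold is a finite non-negative Radon measure on $\R^d\times S^{d-1}$.
A set $E$ of finite perimeter defines the oriented varifold $V_E(\varphi)\coloneqq\int_{\partial^*E}\varphi(x,\nu(x))$.
We say that $V$ \emph{has isotropic hidden boundary over} $E$ if
\[
V=V_E+\lambda\otimes\omega
\]
for a finite non-negative measure $\lambda$ on $\R^d$.
\end{definition}

Given a flat flow, we always pass to a subsequence of $(h_j)$ along which $V_{E_{h_j}(t)}\dd t\rightharpoonup V_t\dd t$.
This is possible by \eqref{eq:energy}, and $(V_t)$ is the varifold in the weak formulation of \citet{CL21}.

\begin{remark}[Meaning of isotropy]
In Definition~\ref{def:iso}, $\lambda$ is the hidden boundary of $V$ in the sense of \citet{EI26}.
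A term $\lambda\otimes\omega$ arises as the limit of many very small balls.
A pair of coincident sheets with opposite normals is never of this form, since $\omega$ has no atoms.
Moreover, $\int(\Div\xi-\nu\cdot D\xi\,\nu)\dd\omega(\nu)=\frac{d-1}{d}\Div\xi$.
An isotropic hidden boundary therefore drops out of the weak formulation of \eqref{eq:flow}, whose test fields are divergence-free.
\end{remark}

Steps may have singular boundary points when $d\ge8$, so we work with the following class of sets.

\begin{definition}[Regular set]
A bounded open set $E$ with $\Haus^{d-1}(\partial E)<\infty$ is \emph{regular} if there is a compact set $\Sigma\subset\partial E$, empty if $d\le4$ and with $\Haus^{d-4}(\Sigma)=0$ otherwise, such that $E$ is the subgraph of a $C^{2,\alpha}$ function near each point of $\partial E\setminus\Sigma$, for some $\alpha\in(0,1)$, and $H$ is bounded on $\partial E\setminus\Sigma$.
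\end{definition}

Cover $\Sigma$ by finitely many balls $B_{s_i}(x_i)$ centred on $\Sigma$ with $\sum_is_i^{d-4}\le1/k$, and let $\eta_k$ be the minimum of the functions $\min\{1,(|x-x_i|/s_i-1)_+\}$.
We set $\eta_k\equiv1$ if $\Sigma=\emptyset$.
Then
\begin{equation}\label{eq:cutoff}
\eta_k=0\ \text{ near }\Sigma,\qquad \eta_k\to1\ \text{ on }\R^d\setminus\Sigma,\qquad \|\nabla\eta_k\|_{L^4}\to0 .
\end{equation}
Let $X\in L^2(E;\R^d)$ be continuous on $\overline E\setminus\Sigma$ and locally Lipschitz in $E$.
Applying the divergence theorem to $\eta_kX$, we obtain
\begin{equation}\label{eq:div}
\int_E\Div X=\int_{\partial E}X\cdot\nu\qquad\text{whenever both integrands are integrable.}
\end{equation}

\begin{proposition}[Properties of a step]\label{prop:step}
Let $E$ be a step from a bounded set $F$ of volume $m$, and let $T\colon E\to F$ be the optimal transport map.
\begin{enumerate}
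\item The set $E$ is regular, and $\int_{\partial E}H\,x\cdot\nu=(d-1)\Per(E)$.
\item If $\xi\in C_c^\infty(\R^d;\R^d)$ is divergence-free near $\overline E$, then $\int_E(T-x)\cdot\xi=h\int_{\partial E}\Div_\tau\xi$.
\item There is a bounded function $u$, locally Lipschitz on $\overline E\setminus\Sigma$, such that
\[
T=x+h\nabla u\ \text{ a.e.\ in }E,\qquad \Delta u\ge0\ \text{ in }E\text{ as a distribution},\qquad u=H\ \text{ on }\partial E\setminus\Sigma .
\]
\item For every $\rho>0$ there is $\Lambda$, depending only on $d,h,m,\rho$ and on upper bounds for $\Per(E)$ and $I(E)$, such that
\[
\Per(E)\le\Per(G)+\Lambda|E\sd G|+\frac1{2h}W_2^2(E,F)\qquad\text{whenever }E\sd G\subset B_\rho .
\]
\end{enumerate}
\end{proposition}

We defer the proof to Appendix~\ref{app:step}.

\section{The centre field and the roundness defect}\label{sec:defect}

The results of this section are static.
We prove \eqref{eq:intro-ineq} and then describe the sets for which $\D$ is small.

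\subsection{A sharp inequality}

Let $E$ be regular, and let $w\in H^1_0(E)$ solve $-\Delta w=1$.
Then $w$ is smooth and positive in $E$.
By Schauder theory and Hopf's lemma, it is $C^{2,\alpha}$ up to $\partial E\setminus\Sigma$, where $w=0$ and $\nabla w=-|\nabla w|\nu\ne0$.

\begin{definition}[Centre field, radius field and roundness defect]
The \emph{centre field} $c$ and the \emph{radius field} $R$ of a regular set $E$ are
\[
c\coloneqq x+d\,\nabla w,\qquad R\coloneqq\sqrt{|x-c|^2+2d\,w}.
\]
We write $A\coloneqq Dc$ and $N\coloneqq(x-c)/R$.
The \emph{roundness defect} of $E$ is $\D(E)\coloneqq\int_E|A|^2/R$.
\end{definition}

We have $R>0$ and $|N|\le1$ on $\overline E\setminus\Sigma$, and $N=\nu$ on $\partial E\setminus\Sigma$.
Since $\int_E|\nabla w|^2=\int_Ew$, the Poincar\'e inequality on sets of finite volume gives
\begin{equation}\label{eq:R-L2}
\int_ER^2=(d^2+2d)\int_Ew\le C(d)\,|E|^{1+2/d}.
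\end{equation}

\begin{lemma}[Pointwise identities]\label{lem:pointwise}
The matrix $A$ is symmetric and trace-free. In $E$,
\begin{equation}\label{eq:pointwise}
\nabla R=-AN,\qquad R\,\Delta R=|A|^2-|AN|^2\ge\frac1d|A|^2,\qquad R\,DN=\Id-A+N\otimes AN .
\end{equation}
On $\partial E\setminus\Sigma$, we have $\partial_\nu R=d-1-HR$.
\end{lemma}

\begin{proof}
The matrix $A=\Id+d\,D^2w$ is symmetric.
Since $\Delta w=-1$, it is trace-free and its rows are divergence-free.
Using $d\,\nabla w=-(x-c)$, we compute
\[
\tfrac12\nabla R^2=(\Id-A)(x-c)+d\,\nabla w=-A(x-c),\qquad \tfrac12\Delta R^2=-A:(\Id-A)=|A|^2 .
\]
This gives the three identities in \eqref{eq:pointwise}.
The inequality holds because $|N|\le1$ and every eigenvalue $\mu$ of a trace-free symmetric matrix $A$ satisfies $\mu^2\le\frac{d-1}{d}|A|^2$.
On the boundary, $-1=\Delta w=w_{\nu\nu}-H|\nabla w|$ and $R=d|\nabla w|$.
Hence $\partial_\nu R=-\nu\cdot A\nu=-1-d\,w_{\nu\nu}=d-1-HR$.
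\end{proof}

\begin{proposition}[Defect inequality]\label{prop:defect}
Let $E$ be regular. Then $R\in L^1(\partial E)$, $\D(E)<\infty$ and
\begin{equation}\label{eq:defect}
\int_{\partial E}(d-1-HR)=\int_E\Delta R\ \ge\ \frac1d\,\D(E).
\end{equation}
Moreover,
\begin{equation}\label{eq:inverse-R}
(d-1)\int_E\frac1R\le\Per(E)+\frac14\D(E).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:cutoff} and \eqref{eq:R-L2}, $\int_{\partial E}\eta_kR=\int_E\Div(\eta_k(x-c))\to d|E|$.
Thus $R\in L^1(\partial E)$ by Fatou's lemma.
Next, Lemma~\ref{lem:pointwise} gives
\[
\int_E\eta_k^2\Delta R=\int_{\partial E}\eta_k^2(d-1-HR)-2\int_E\eta_k\nabla\eta_k\cdot\nabla R .
\]
Since $|\nabla R|^2\le|A|^2\le d\,R\,\Delta R$, the last term is at most
\[
2\sqrt d\,\Bigl(\int_E\eta_k^2\Delta R\Bigr)^{1/2}\|R\|_{L^2(E)}^{1/2}\,\|\nabla\eta_k\|_{L^4}
\]
in absolute value.
Hence $\int_E\eta_k^2\Delta R$ stays bounded, the last term tends to zero, and \eqref{eq:defect} follows.
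Finally, \eqref{eq:pointwise} gives $\Div N\ge(d-|A|)/R\ge(d-1)/R-|A|^2/(4R)$.
Integrating this against $\eta_k$ and letting $k\to\infty$ yields \eqref{eq:inverse-R}.
\end{proof}

Since $R=d|\nabla w|$ on the boundary, \eqref{eq:defect} is the inequality \eqref{eq:intro-ineq}.
All its terms vanish when $E$ is a finite union of balls with disjoint closures.

\subsection{Sets with small defect}

The next result needs no uniform regularity of the sets.

\begin{proposition}[Rigidity]\label{prop:rigidity}
Let $E_k$ be regular sets of volume $m$ with $\sup_k\Per(E_k)<\infty$, $\D(E_k)\to0$ and $E_k\to S$.
Then $S$ is a union of at most countably many disjoint balls, and
\begin{equation}\label{eq:harmonics}
\int f(x)Y(\nu)\dd V_{E_k}\to\int f(x)Y(\nu)\dd V_S
\end{equation}
for every $f\in C_c(\R^d)$ and every $Y\in C(S^{d-1})$ with $\int Y\dd\omega=0$.
\end{proposition}

\begin{proof}
The limit in \eqref{eq:harmonics} does not depend on a subsequence, so we may pass to subsequences freely.
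Write $\Psi_k\coloneqq(c_k,R_k)\colon E_k\to\R^{d+1}$.
By \eqref{eq:pointwise}, H\"older's inequality and \eqref{eq:R-L2},
\begin{equation}\label{eq:DPsi}
\int_{E_k}|D\Psi_k|^{4/3}\le C\,\D(E_k)^{2/3}\Bigl(\int_{E_k}R_k^2\Bigr)^{1/3}\to0 .
\end{equation}

\smallskip\noindent\textit{The limit of the fields.}
The maps $\theta_k\coloneqq\chi_{E_k}\Psi_k/\sqrt{1+|\Psi_k|^2}$ are bounded and belong to $SBV$, with jump sets in $\partial E_k$ \citep[Proposition 4.4]{AFP00}.
By \eqref{eq:DPsi} and Ambrosio's compactness theorem, a subsequence converges a.e.\ to a bounded map $\theta\in SBV_{\rm loc}$ whose approximate gradient vanishes and whose jump set has finite $\Haus^{d-1}$ measure.
Such a map takes only countably many values outside a null set \citep[Theorems 4.7, 4.8 and 4.23]{AFP00}.
Since $|\Psi_k|\le|x|+2R_k$, Fatou's lemma and \eqref{eq:R-L2} show that $|\theta|<1$ a.e.
We conclude that $\Psi_k\to\Psi$ a.e.\ in $S$, where $\Psi$ takes distinct values $(a_i,r_i)$ on the pieces $S_i$ of an at most countable partition of $S$ with $|S_i|>0$.

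\smallskip\noindent\textit{The pieces are balls.}
Since $|x-c_k|\le R_k$, we have $|x-a_i|\le r_i$ a.e.\ in $S_i$.
Thus $r_i>0$ and $S_i\subset B^i\coloneqq B_{r_i}(a_i)$.
Let $f\in C_c^\infty(B^i)$.
Let $\psi\in C_c^\infty(\R^{d+1};[0,1])$ equal $1$ at $(a_i,r_i)$ and have a support so small that $|x-a|<r$ for all $x\in\supp f$ and $(a,r)\in\supp\psi$.
On $\partial E_k\setminus\Sigma_k$ we have $|x-c_k|=R_k$, so that $f\,\psi(\Psi_k)$ vanishes there.
By \eqref{eq:div}, $\int_{E_k}\nabla(f\,\psi(\Psi_k))=0$, and \eqref{eq:DPsi} gives $\int_S\psi(\Psi)\nabla f=0$ in the limit.
Shrinking the support of $\psi$ to a point, we find $\int_{S_i}\nabla f=0$.
Hence $\chi_{S_i}$ is constant in $B^i$, that is, $S_i=B^i$.

By \eqref{eq:inverse-R} and Fatou's lemma, $\sum_i\Per(B^i)=d\sum_i|B^i|/r_i<\infty$.
Two of the spheres $\partial B^i$ share at most one point, and therefore $V_S=\sum_iV_{B^i}$.

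\smallskip\noindent\textit{The normals.}
By density, it suffices to prove \eqref{eq:harmonics} when $f\in C_c^\infty(\R^d)$ and $Y$ is a homogeneous harmonic polynomial of degree $l\ge1$.
The field $Z\coloneqq\nabla Y/l$ is divergence-free and satisfies $Z(\nu)\cdot\nu=Y(\nu)$.
The formula for $DN$ in \eqref{eq:pointwise} then gives $|\Div(Z(N_k))|\le C|A_k|/R_k$.
By \eqref{eq:inverse-R},
\[
\int_{E_k}\frac{|A_k|}{R_k}\le\D(E_k)^{1/2}\Bigl(\int_{E_k}\frac1{R_k}\Bigr)^{1/2}\to0 .
\]
Applying \eqref{eq:div} to $fZ(N_k)$ and using dominated convergence, we obtain
\[
\int_{\partial E_k}fY(\nu)=\int_{E_k}\nabla f\cdot Z(N_k)+o(1)\to\sum_i\int_{B^i}\nabla f\cdot Z\Bigl(\frac{x-a_i}{r_i}\Bigr)=\sum_i\int_{\partial B^i}fY(\nu).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:iso}
If $V-V_S$ annihilates all the functions $fY$ in \eqref{eq:harmonics}, then $V-V_S=\lambda\otimes\omega$, where $\lambda$ is the marginal of $V-V_S$ on $\R^d$.
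If $V$ is a limit of the varifolds of sets converging to $S$, or of averages of such varifolds, then $\lambda\ge0$ by the lower semicontinuity of the perimeter.
In this case $V$ has isotropic hidden boundary over $S$.
\end{remark}

\section{Monotonicity of the second moment}\label{sec:mono}

We now state the main result.

\begin{theorem}[Monotonicity formula]\label{thm:mono}
Let $d\ge2$.
\begin{enumerate}
\item If $E$ is a step from a bounded set $F\subset\R^d$ with any time step $h>0$, then $E$ and $F$ have the same barycentre, and
\begin{equation}\label{eq:mono}
I(E)+W_2^2(E,F)+\frac{2h}{d}\,\D(E)\le I(F).
\end{equation}
\item Along every flat flow from a bounded set of finite perimeter, the barycentre is constant and $t\mapsto I(E(t))$ is non-increasing.
\item If such a flat flow satisfies $I(E(s))=I(E(t))$ for some $s<t$, then for a.e.\ $\tau\in(s,t)$ the set $E(\tau)$ is an at most countable union of disjoint balls and $V_\tau$ has isotropic hidden boundary over $E(\tau)$.
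\end{enumerate}
\end{theorem}

Balls minimize the second moment at fixed volume, which gives the following consequence.

\begin{corollary}[Stability of balls]\label{cor:ball}
Let $E^0$ be a bounded set of finite perimeter, and let $|B_r|=|E^0|$.
Every discrete flow from $E^0$ satisfies
\begin{equation}\label{eq:ball}
|E^{n'}\sd B_r|^2\le C(d)\,r^{d-2}\bigl(I(E^n)-I(B_r)\bigr)\qquad\text{for all }n'\ge n\ge0,
\end{equation}
and the same estimate holds along every flat flow.
In particular, if a flat flow is a ball at some time, then it is that ball at all later times.
\end{corollary}

Parts (ii) and (iii) of the theorem require that no second moment escapes to infinity as $h\to0$.
We obtain this from a bound on the third moment.
Its proof uses a variant of the continuous Steiner symmetrization of \citet{Brock95}; see also \citet{CHVY19}.

\begin{lemma}[Third moment]\label{lem:third}
If $E$ is a step from a bounded set $F$ of volume $m$, then
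\[
\int_E|x|^3\le\int_F|x|^3+C(d)\,m^{1/d}I(E)^{1/2}\,W_2(E,F).
\]
\end{lemma}

\begin{proof}
Fix $e\in S^{d-1}$ and let $f(s)\coloneqq|s|^3$.
Almost every line in the direction $e$ misses $\Sigma$ and, by the area formula, crosses $\partial E$ transversally.
It therefore meets $E$ in finitely many intervals with disjoint closures, which we call chords.
Let $\ell_e(x)$ be the length of the chord through $x$, and let $\mu_e(x)$ be the $e$-coordinate of its midpoint.

Slide each chord along its line so that its midpoint solves $\dot\mu=-f'(\mu)$.
When chords touch, join them into one chord and continue.
After a time $\tau$ this defines a measure-preserving map $\Gamma_\tau$ from $E$ onto a set $E_\tau$, with
\[
|\Gamma_\tau(x)-x|\le C\tau,\qquad \partial_\tau\Gamma_\tau(x)|_{\tau=0}=-f'(\mu_e(x))\,e .
\]
Since $f'$ is increasing, the midpoints of two chords, on the same line or not, never move apart between collisions.
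For two intervals $J,J'$ of given lengths, $\int_J\int_{J'}\exp(-|s-s'|^2/4t)\dd s\dd s'$ is a non-increasing function of the distance between their midpoints, being a convolution of symmetric non-increasing functions.
It follows that $\int_{E_\tau}\exp(t\Delta)\chi_{E_\tau}$ is non-decreasing in $\tau$ for every $t>0$.
For every set $G$ of finite volume,
\[
\Per(G)=\lim_{t\to0}\sqrt{\pi/t}\,\Bigl(|G|-\int_G\exp(t\Delta)\chi_G\Bigr)
\]
\citep{MPPP07}, and therefore $\Per(E_\tau)\le\Per(E)$.
By the minimality of $E$,
\[
\int_E|\Gamma_\tau-T|^2\ge W_2^2(E_\tau,F)\ge\int_E|x-T|^2 .
\]
Differentiating at $\tau=0$ gives $\int_Ef'(\mu_e)\,(T-x)\cdot e\ge0$.
Together with the convexity of $f$, this yields
\[
\int_Ef(x\cdot e)-\int_Ff(x\cdot e)\le\int_E\bigl(f'(\mu_e)-f'(x\cdot e)\bigr)(T-x)\cdot e\le6\,W_2(E,F)\Bigl(\int_E|x|^2\ell_e^2\Bigr)^{1/2}.
\]
In the last step we used that, on an interval $J$ of length $\ell$ and midpoint $\mu$, we have $|f'(\mu)-f'(s)|\le3\ell\max_J|s|$ and $\ell\max_Js^2\le4\int_Js^2$.

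For fixed $x\in E$, the chords through $x$ lie in $E$, so that polar coordinates give $\int\ell_e(x)^d\dd\omega(e)\le Cm$.
Since $d\ge2$, we get $\int\ell_e(x)^2\dd\omega(e)\le Cm^{2/d}$.
The claim follows by averaging over $e$, because $\int f(x\cdot e)\dd\omega(e)$ is a positive multiple of $|x|^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
\textit{Part (i).}
Proposition~\ref{prop:step}(ii), with $\xi$ constant near $\overline E$, gives $\int_E(T-x)=0$.
Thus the barycentres agree.
Let $u$ be as in Proposition~\ref{prop:step}(iii).
Since $\Div c=0$ in $E$ and $c\cdot\nu=x\cdot\nu-R$ on $\partial E\setminus\Sigma$, we obtain from \eqref{eq:div}, Proposition~\ref{prop:step}(i) and \eqref{eq:defect} that
\begin{equation}\label{eq:key}
\int_Ec\cdot\nabla u=\int_{\partial E}H\,(x\cdot\nu-R)=\int_{\partial E}(d-1-HR)\ge\frac1d\,\D(E).
\end{equation}
On the other hand, $\int_E\nabla w\cdot\nabla u\le0$, because $u\in H^1(E)$ is subharmonic and $w\in H_0^1(E)$ is non-negative.
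As $x=c-d\,\nabla w$, it follows that $\int_Ex\cdot\nabla u\ge\D(E)/d$.
Now \eqref{eq:mono} follows from
\[
I(F)=\int_E|x+h\nabla u|^2=I(E)+2h\int_Ex\cdot\nabla u+W_2^2(E,F).
\]

\smallskip\noindent\textit{Part (ii).}
By part (i), Lemma~\ref{lem:third} and \eqref{eq:length},
\[
\int_{E_h(t)}|x|^3\le\int_{E^0}|x|^3+C(d)\,m^{1/d}\bigl(t\,I(E^0)\Per(E^0)\bigr)^{1/2}
\]
for all $h$ and $t$.
Hence the first and second moments of $E_{h_j}(t)$ converge to those of $E(t)$, and the claim follows from part (i).

\smallskip\noindent\textit{Part (iii).}
Summing \eqref{eq:mono} gives, for $t\ge s+h$,
\begin{equation}\label{eq:summed}
\int_{s+h}^t\D(E_h(\tau))\dd\tau\le\frac d2\bigl(I(E_h(s))-I(E_h(t))\bigr).
\end{equation}
The right-hand side tends to zero along $(h_j)$.
After passing to a subsequence, $\D(E_{h_j}(\tau))\to0$ for a.e.\ $\tau\in(s,t)$, and Proposition~\ref{prop:rigidity} applies at these times.
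By dominated convergence in $\tau$, the measure $V_\tau-V_{E(\tau)}$ annihilates a countable dense family of the functions $fY$ in \eqref{eq:harmonics} for a.e.\ $\tau$.
We conclude as in Remark~\ref{rem:iso}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ball}]
If $|G|=|B_r|$, then $I(G)-I(B_r)=\int_{G\sd B_r}\bigl||x|^2-r^2\bigr|$.
For $0<s\le r^2$, the set where $\bigl||x|^2-r^2\bigr|\le s$ has volume at most $Cr^{d-2}s$.
Taking for $s$ a small multiple of $r^{2-d}|G\sd B_r|$, we get $|G\sd B_r|^2\le Cr^{d-2}(I(G)-I(B_r))$.
The estimates now follow from Theorem~\ref{thm:mono}.
For the last statement, place the origin at the centre of the ball.
\end{proof}

\begin{remark}[Classical solutions and point clouds]
For a classical solution of \eqref{eq:flow}, $u$ is harmonic, and the computation \eqref{eq:key} gives the identity
\[
\frac{\mathrm d}{\mathrm dt}I(E(t))=-2\int_{E(t)}\frac{|A|^2-|AN|^2}{R}.
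\]
We also note that $I(E)=\frac1{d+2}\int|x|^2\,x\cdot\nu\dd V_E$.
The integrand is odd in $\nu$, so that $I$ can be evaluated on an oriented point cloud without first detecting the hidden boundary.
\end{remark}

\section{Long-time behaviour}\label{sec:longtime}

We describe the limits as $t\to\infty$, first for flat flows and then for a fixed time step.

\begin{theorem}[Limit points of flat flows]\label{thm:flat}
Let $d\ge2$, and let $(E(t))$ be a flat flow from a bounded set $E^0\subset\R^d$ of finite perimeter.
Every sequence $t_k\to\infty$ has a subsequence along which
\[
E(t_k)\to S\qquad\text{and}\qquad\int_{t_k}^{t_k+1}V_t\dd t\rightharpoonup V_S+\lambda\otimes\omega .
\]
Here $S$ is a union of at most countably many disjoint balls with the volume and the barycentre of $E^0$, and $\lambda$ is a finite non-negative measure.
\end{theorem}

\begin{theorem}[Convergence of discrete flows]\label{thm:discrete}
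Let $d\ge2$ and $h>0$, and let $(E^n)$ be a discrete flow from a bounded set $E^0\subset\R^d$ of finite perimeter.
There is a locally finite union $S$ of balls with disjoint closures, with the volume and the barycentre of $E^0$, such that $E^n\to S$ and $V_{E^n}\rightharpoonup V_S$ as $n\to\infty$.
\end{theorem}

The radii are not constrained in general, as Remark~\ref{rem:equilibria} shows.
Theorem~\ref{thm:discrete} relies on two lemmas.
The first shows that the balls of any limit point are separated.
The second shows that the volume and the barycentre near one of these balls change by summable amounts.
In both, $h$ and the discrete flow are fixed, $\mathcal L$ is the set of limit points of $(E^n)$, and $\eps_n\coloneqq W_2^2(E^n,E^{n-1})$.
By \eqref{eq:energy} and \eqref{eq:mono}, the sequence $(E^n)$ is relatively compact and
\begin{equation}\label{eq:summable}
\sum_n\eps_n<\infty,\qquad\D(E^n)\to0,\qquad|E^n\sd E^{n-1}|\to0 .
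\end{equation}

\begin{lemma}[Separation]\label{lem:separation}
Every $S\in\mathcal L$ is a union of disjoint balls, and $E^{n_k}\to S$ with $n_k\to\infty$ implies $V_{E^{n_k}}\rightharpoonup V_S$.
For every bounded set $K$ there is $\delta_0>0$ such that, for all $S\in\mathcal L$, the balls of $S$ that meet $K$ have radii and mutual distances at least $\delta_0$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:rigidity}, $S$ is a union of disjoint balls.
For given $\rho$, Proposition~\ref{prop:step}(iv) holds for all $E^n$, $n\ge1$, with the same $\Lambda$ and with an error $\eps_n/(2h)\to0$.
This error does not affect the proof of the compactness theorem for $\Lambda$-minimizers \citep[Theorem 21.14]{Maggi12}.
Hence $|D\chi_{E^{n_k}}|\rightharpoonup|D\chi_S|$, and
\begin{equation}\label{eq:S-min}
\Per(S)\le\Per(G)+\Lambda|S\sd G|\qquad\text{whenever }S\sd G\Subset B_\rho .
\end{equation}
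Together with \eqref{eq:harmonics}, the first statement gives $V_{E^{n_k}}\rightharpoonup V_S$.

Choose $\rho$ so large that $B_{\rho-1}$ contains every ball of volume at most $m$ that meets $K$.
Removing from $S$ a ball that meets $K$ and using \eqref{eq:S-min}, we see that its radius is at least $r_*\coloneqq d/\Lambda$.
Let two such balls be at distance $g$.
For $s<\min\{1,r_*/2\}$, let $Q$ be the cylinder of radius $s$ about the line of their centres that spans the gap and enters each ball to the depth $s^2/r_*$.
The two bases of $Q$ lie in the balls.
The competitor $G=S\cup Q$ therefore removes perimeter at least $s^{d-1}/C$, and adds perimeter at most $Cs^{d-2}(g+s^2/r_*)$ and volume at most $Cs^{d-1}(g+s^2/r_*)$.
Thus $s\le C(1+\Lambda s)(g+s^2/r_*)$.
Fixing $s$ small in terms of $d$ and $\Lambda$ gives a positive lower bound for $g$.
\end{proof}

\begin{lemma}[Almost conservation]\label{lem:conservation}
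Let $B=B_r(a)$, $\delta>0$ and $U\coloneqq B_{r+4\delta}(a)$, and let $\zeta\in C_c^\infty(B_{r+3\delta}(a))$ equal $1$ on $B_{r+2\delta}(a)$.
There is $\kappa>0$ such that, for every affine function $L$ and every $n\ge1$ with $|E^n\cap U\setminus B|\le\kappa$,
\[
\Bigl|\int_{E^n}\zeta L-\int_{E^{n-1}}\zeta L\Bigr|\le C\eps_n,
\]
where $C$ does not depend on $n$.
\end{lemma}

\begin{proof}
Write $E\coloneqq E^n$.
For $0\le s\le\delta$, let $K_s\coloneqq\{r+2\delta-s<|x-a|<r+3\delta+s\}$ and $g(s)\coloneqq|E\cap K_s|\le\kappa$.
Proposition~\ref{prop:step}(iv) with $G=E\setminus K_s$ gives, for a.e.\ $s$,
\begin{equation}\label{eq:cut}
\Per(E;K_s)\le g'(s)+\Lambda g(s)+\frac{\eps_n}{2h}.
\end{equation}
The isoperimetric inequality gives $c_0g^{1-1/d}\le\Per(E;K_s)+g'$ with $c_0=c_0(d)>0$.
Choose $\kappa\le1$ with $\Lambda\kappa^{1/d}\le c_0/2$ and $\kappa^{1/d}<c_0\delta/(16d)$.
Then $\frac{c_0}2g^{1-1/d}\le2g'+\frac{\eps_n}{2h}$.
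If we had $\frac{c_0}4g(\delta/2)^{1-1/d}>\frac{\eps_n}{2h}$, then $(g^{1/d})'\ge c_0/(8d)$ on $(\delta/2,\delta)$, which contradicts $g(\delta)\le\kappa$.
Hence $g(\delta/2)\le g(\delta/2)^{1-1/d}\le C\eps_n$.
Using \eqref{eq:cut} at some $s<\delta/2$ with $g'(s)\le2g(\delta/2)/\delta$, we obtain
\begin{equation}\label{eq:clearing}
|E\cap K_0|+\Per(E;K_0)\le C\eps_n .
\end{equation}

Let $b\coloneqq\nabla L$ and $\xi_i\coloneqq\frac1{d-1}\sum_j\partial_j\bigl(\zeta\,(b_ix_j-b_jx_i)\bigr)$.
The field $\xi$ is divergence-free, and both $D\xi$ and $\nabla(\zeta L)-\xi$ vanish outside $K_0$.
With the optimal map $T\colon E^n\to E^{n-1}$, Taylor's formula and Proposition~\ref{prop:step}(ii) give
\[
\int_{E^{n-1}}\zeta L-\int_{E^n}\zeta L=h\int_{\partial E\cap K_0}\Div_\tau\xi+\int_{E\cap K_0}\bigl(\nabla(\zeta L)-\xi\bigr)\cdot(T-x)+O(\eps_n).
\]
By \eqref{eq:clearing} and the Cauchy--Schwarz inequality, both integrals on the right are $O(\eps_n)$.
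\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
The sets $E(t_k)$ have bounded perimeters and bounded second moments.
A subsequence therefore converges to a set $S$ with the same volume and barycentre.
By Helly's theorem we may assume that $\Per(E_{h_j}(t))$ converges for every $t$.
Its limit and $I(E(t))=\lim_jI(E_{h_j}(t))$ are non-negative and non-increasing, so that their decrements over $[t_k-1,t_k+1]$ tend to zero.

We can thus choose $j_k$ so large that $h_{j_k}<1$ and the sets $G_k(s)\coloneqq E_{h_{j_k}}(t_k+s)$ satisfy
\begin{gather*}
G_k(0)\to S,\qquad\int_0^1V_{G_k(s)}\dd s-\int_{t_k}^{t_k+1}V_t\dd t\rightharpoonup0,\\
\Per(G_k(-1))-\Per(G_k(1))\to0,\qquad I(G_k(-1))-I(G_k(1))\to0 .
\end{gather*}
By \eqref{eq:length}, $W_2(G_k(s),G_k(0))\to0$, and hence $G_k(s)\to S$, for every $s\in[0,1]$.
By \eqref{eq:summed}, $\int_0^1\D(G_k(s))\dd s\to0$.
Along a subsequence, Proposition~\ref{prop:rigidity} therefore applies to $(G_k(s))_k$ for a.e.\ $s$.
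It shows that $S$ is an at most countable union of disjoint balls.
By dominated convergence in $s$ and Remark~\ref{rem:iso}, any limit of $\int_0^1V_{G_k(s)}\dd s$ has isotropic hidden boundary over $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Fix $S\in\mathcal L$ and one of its balls $B=B_r(a)$.
Let $\delta_0\le1$ be given by Lemma~\ref{lem:separation} for $K=B_{r+1}(a)$, put $\delta\coloneqq\delta_0/6$, and let $U,\zeta,\kappa$ be as in Lemma~\ref{lem:conservation}.
Define $q(G)\coloneqq|(G\cap U)\sd B|$, so that $q(S)=0$.

After decreasing $\kappa$, every $S'\in\mathcal L$ with $q(S')\le\kappa$ meets $U$ in a single ball contained in $B_{r+\delta}(a)$.
Indeed, let $S_j'\in\mathcal L$ and $q(S_j')\to0$.
By Lemma~\ref{lem:separation}, along a subsequence the balls of $S_j'$ that meet $K$ converge to finitely many balls at mutual distance at least $6\delta$.
Their union meets $U$ in $B$.
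Hence one of them is $B$, and the others are at distance at least $2\delta$ from $U$.
This proves the assertion.

We claim that $q(E^n)\to0$.
We know that $\liminf_nq(E^n)=0$ and, by \eqref{eq:summable}, that $q(E^n)-q(E^{n-1})\to0$.
If the claim fails, there are $\kappa'\in(0,\kappa]$ and indices $n_k\le n_k'$ with $n_k\to\infty$ such that
\[
q(E^{n_k})\to0,\qquad q(E^{n_k'})\to\kappa',\qquad q(E^n)\le\kappa'\ \text{ for }n_k\le n\le n_k'.
\]
We may assume that $E^{n_k'}\to S'\in\mathcal L$.
Then $B'\coloneqq S'\cap U$ is a ball on which $\zeta=1$.
By Lemma~\ref{lem:conservation} and \eqref{eq:summable}, $\int_{B'}L=\int_BL$ for every affine $L$.
A ball is determined by its volume and its barycentre, so that $B'=B$.
This contradicts $q(S')=\kappa'>0$ and proves the claim.

Thus $|B\setminus E^n|\to0$ for every ball $B$ of $S$.
Since $|E^n|=|S|<\infty$, we get $E^n\to S$.
The remaining statements follow from Lemma~\ref{lem:separation} and Theorem~\ref{thm:mono}(i).
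\end{proof}

\section{Convergence through the merger of a ball and a shell}\label{sec:merger}

Fix $r_0>0$, and for $r_0<r_-<r_+$ let $M(r_-,r_+)\coloneqq B_{r_0}\cup\{r_-<|x|<r_+\}$.
Under \eqref{eq:flow} the inner ball does not move, and the radii of the shell solve
\begin{equation}\label{eq:ode}
\frac{\mathrm d}{\mathrm dt}r_\pm^d=-d\,k(r_-,r_+),\qquad k(r_-,r_+)\coloneqq\frac{(d-1)(r_-^{-1}+r_+^{-1})}{\int_{r_-}^{r_+}r^{1-d}\dd r}.
\end{equation}
Since $r_+^d-r_-^d$ is constant and $k$ is positive and continuous, $r_-$ reaches $r_0$ at a finite time $T_c$.
Following \citet{EI26}, who consider $d=2$, we set
\[
E^*(t)\coloneqq M(r_-(t),r_+(t))\ \text{ for }t<T_c,\qquad E^*(t)\coloneqq B^*\coloneqq B_{r_+(T_c)}\ \text{ for }t\ge T_c .
\]
At $T_c$ the sphere $\partial B_{r_0}$ becomes a hidden boundary, and the perimeter drops by $2\Per(B_{r_0})$.

\begin{theorem}[Convergence through the merger]\label{thm:merger}
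Let $d\ge2$ and $0<r_0<r_-(0)<r_+(0)$.
For any discrete flows from $E^*(0)$,
\[
\lim_{h\to0}\ \sup_{t\ge0}|E_h(t)\sd E^*(t)|=0 .
\]
In particular, $E^*$ is the only flat flow from $E^*(0)$.
For a.e.\ $t>T_c$, the varifold $V_t$ has isotropic hidden boundary over $B^*$.
\end{theorem}

In this example, the scheme \eqref{eq:scheme} thus removes the pair of opposite sheets as soon as it forms, as the algorithm of \citet{EI26} does.
After $T_c$ the proof uses Corollary~\ref{cor:ball}.
Before $T_c$ it uses the following lemma, which says that a smooth solution of the Euler--Lagrange equation is the only step when $h$ is small.
The penalization argument in its proof follows \citet{White94} and \citet{AFM13}.

\begin{lemma}[Uniqueness of a smooth step]\label{lem:unique}
Let $M_j$ be smooth bounded open sets that converge smoothly to a smooth bounded open set $M$.
Let $p_j$ be bounded in $C^2(\R^d)$ and supported in a fixed ball, with $p_j=H$ on $\partial M_j$.
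Assume that $h_j\to0$ and that $x+h_j\nabla p_j$ pushes $\chi_{M_j}\dd x$ forward to $\chi_{F_j}\dd x$.
Then, for large $j$, the set $M_j$ is the only step from $F_j$ with time step $h_j$.
\end{lemma}

\begin{proof}
Suppose that, along a subsequence, there are steps $E_j\ne M_j$.
Set $\mathcal F_j(G)\coloneqq\Per(G)-\int_Gp_j$.
For large $j$ and $y\in F_j$, the function $x\mapsto|x-y|^2/(2h_j)+p_j(x)$ has Hessian at least $\Id/(2h_j)$, and it is minimal at the point $x$ with $x+h_j\nabla p_j(x)=y$.
Integrating the resulting quadratic lower bound along the optimal map from $F_j$ to $E_j$ gives
\[
\frac{W_2^2(E_j,F_j)}{2h_j}+\int_{E_j}p_j\ge\frac{W_2^2(M_j,F_j)}{2h_j}+\int_{M_j}p_j+\frac{W_2^2(E_j,M_j)}{4h_j}.
\]
With the minimality of $E_j$, this yields
\begin{equation}\label{eq:strict}
\mathcal F_j(E_j)+\frac1{4h_j}W_2^2(E_j,M_j)\le\mathcal F_j(M_j).
\end{equation}
In particular, $\Per(E_j)$ is bounded, $W_2(E_j,M_j)\to0$ and $\alpha_j\coloneqq|E_j\sd M_j|\to0$.

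We record two lower bounds for $\mathcal F_j$, with constants independent of $j$.
Testing the perimeter with a $C^1$ extension of the normal of $M_j$ of length at most one gives
\begin{equation}\label{eq:calibration}
\mathcal F_j(G)\ge\mathcal F_j(M_j)-C_0|G\sd M_j|\qquad\text{for all }G .
\end{equation}
If $\partial G$ is the normal graph over $\partial M_j$ of a function $\varphi$ that is small in $C^1$, the terms of first order in $\varphi$ cancel because $p_j=H$, and
\begin{equation}\label{eq:graph}
\mathcal F_j(G)\ge\mathcal F_j(M_j)+\frac14\int_{\partial M_j}|\nabla\varphi|^2-C_1\int_{\partial M_j}\varphi^2 .
\end{equation}
Let $g_1,\dots,g_J\in C_c^\infty(\R^d)$ extend an orthonormal basis of the Laplace--Beltrami eigenfunctions of $\partial M$ with eigenvalues at most $4(C_1+1)$, and define
\[
\mathcal G_j(G)\coloneqq\mathcal F_j(G)+(C_1+1)\sum_{l=1}^J\Bigl(\int_Gg_l-\int_{M_j}g_l\Bigr)^2 .
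\]
On $\partial M$ we have $\frac14\int|\nabla\varphi|^2+(C_1+1)\sum_l(\int\varphi g_l)^2\ge(C_1+1)\int\varphi^2$.
For large $j$ the same holds on $\partial M_j$ with $C_1+\frac12$ on the right.
For a graph, $\int_Gg_l-\int_{M_j}g_l=\int_{\partial M_j}\varphi g_l+O(\|\varphi\|_{L^2}^2)$.
Hence \eqref{eq:graph} shows that, for large $j$,
\begin{equation}\label{eq:graph-min}
\mathcal G_j(G)\ge\mathcal G_j(M_j)\qquad\text{for all graphs with }\|\varphi\|_{C^1}\text{ below a fixed threshold.}
\end{equation}

On the other hand, $|\int_{E_j}g_l-\int_{M_j}g_l|\le CW_2(E_j,M_j)$, so that \eqref{eq:strict} gives $\mathcal G_j(E_j)<\mathcal G_j(M_j)$ for large $j$.
Let $G_j$ minimize $\mathcal G_j(G)+2C_0(|G\sd M_j|-\alpha_j)_+$ among the sets of finite volume.
A minimizer exists because intersection with a large fixed ball does not increase this functional.
Comparison with $E_j$ shows that the minimum is less than $\mathcal G_j(M_j)$.
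Therefore $\mathcal G_j(G_j)<\mathcal G_j(M_j)$ and, by \eqref{eq:calibration}, $|G_j\sd M_j|\le2\alpha_j$.
All terms other than the perimeter are uniformly Lipschitz in $L^1$, so that the $G_j$ are $\Lambda$-minimizers of the perimeter with a common $\Lambda$.
Such sets, when they converge in $L^1$ to a smooth set, are eventually normal graphs over its boundary and converge in $C^1$ (\citealp{White94}; \citealp[Theorem 4.2]{AFM13}).
This contradicts \eqref{eq:graph-min}.
\end{proof}

\begin{remark}[Equilibria]\label{rem:equilibria}
Let $M$ be a finite union of balls with disjoint closures.
Lemma~\ref{lem:unique}, with $p_j$ constant near each ball, shows that the only discrete flow from $M$ is constant when $h$ is small.
Thus any finite list of radii occurs in Theorem~\ref{thm:flat} and, for small $h$, in Theorem~\ref{thm:discrete}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:merger}]
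Fix $t_0<T_c$ and a compact neighbourhood $K\subset\{r_0<r_-<r_+\}$ of the trajectory of \eqref{eq:ode} on $[0,t_0]$.
Given $(r_-,r_+)\in K$, we look for a step from $M(r_-,r_+)$ of the form $M(s_-,s_+)$ with $s_\pm^d=r_\pm^d-dh\sigma$.
Define a radial function $p$ on $M(s_-,s_+)$ by
\[
p=\frac{d-1}{r_0}\ \text{ on }B_{r_0},\qquad p(s_-)=-\frac{d-1}{s_-},\qquad p'(r)=\frac{(r^d+dh\sigma)^{1/d}-r}{h}\ \text{ on }[s_-,s_+].
\]
Then $x+h\nabla p$ is a volume-preserving map from $M(s_-,s_+)$ onto $M(r_-,r_+)$.
The condition $p=H$ on the boundary reduces to the scalar equation $p(s_+)=(d-1)/s_+$.
This equation is smooth in $(h,\sigma,r_\pm)$ up to $h=0$, where it is linear and nondegenerate in $\sigma$, with the solution $k(r_-,r_+)$.
By the implicit function theorem, it has a solution $\sigma=k(r_-,r_+)+O(h)$, uniformly on $K$.
The function $p$ extends to $\R^d$ with uniformly bounded support and $C^2$ norm.

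By Lemma~\ref{lem:unique} and the compactness of $K$, for all small $h$ and all $(r_-,r_+)\in K$ the set $M(s_-,s_+)$ is the only step from $M(r_-,r_+)$.
As long as the radii stay in $K$, the discrete flow is thus Euler's method for \eqref{eq:ode} in the variables $r_\pm^d$, up to an error $O(h^2)$ per step.
By the discrete Gronwall inequality, the radii stay in $K$ up to the time $t_0$ and converge to $r_\pm(t)$ uniformly on $[0,t_0]$.

In particular, $I(E_h(t_0))\to I(E^*(t_0))$, and Corollary~\ref{cor:ball} gives
\[
\limsup_{h\to0}\ \sup_{t\ge t_0}|E_h(t)\sd B^*|^2\le C\bigl(I(E^*(t_0))-I(B^*)\bigr).
\]
The right-hand side and $\sup_{t\ge t_0}|E^*(t)\sd B^*|$ both tend to zero as $t_0\uparrow T_c$.
This proves the uniform convergence.
The statement on $V_t$ follows from Theorem~\ref{thm:mono}(iii).
\end{proof}

\appendix
\section{Proof of Proposition~\ref{prop:step}}\label{app:step}

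The reduction to almost minimizers of the perimeter is known for problems of this type \citep{Xia05,Milakis06}.
We include it because we need the whole space and the uniformity in (iv).
Note that $I(E)<\infty$, since $W_2(E,F)<\infty$.

\smallskip\noindent\textit{Competitors.}
Let $G$ satisfy $G\setminus E\subset B_\rho$, $\Per(G)\le\Per(E)$ and $v\coloneqq|E\sd G|\le m/2$.
In this paragraph and the next, $C$ depends only on $d,m,\rho$ and on upper bounds for $\Per(E)$ and $I(E)$.
Set $\gamma\coloneqq(m/|G|)^{1/d}$ and $\mu\coloneqq\gamma^d\chi_G$.
Then $|\gamma G|=m$ and $|\gamma-1|\le Cv$, and the dilation by $\gamma$ pushes $\mu$ forward to $\chi_{\gamma G}$.
Hence
\begin{equation}\label{eq:dilation}
\Per(\gamma G)\le\Per(G)+Cv,\qquad W_2(\gamma G,\mu)\le Cv .
\end{equation}
Moreover, $(\mu-\chi_E)_+\le Cv\chi_E+2\chi_{G\setminus E}$ and $|\mu-\chi_E|\le Cv\chi_E+2\chi_{E\sd G}$.

\smallskip\noindent\textit{Proof of (iv).}
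Let $E\sd G\subset B_\rho$.
Leaving the common mass in place gives $W_2^2(\mu,E)\le2\int|x|^2|\mu-\chi_E|\le Cv$.
Therefore
\[
W_2^2(\gamma G,F)\le2W_2^2(\gamma G,E)+2W_2^2(E,F)\le Cv+2W_2^2(E,F).
\]
Comparing $E$ with $\gamma G$ and using \eqref{eq:dilation} proves (iv) for the sets considered above.
If $\Per(G)>\Per(E)$ or $v>m/2$, the inequality is trivial once $\Lambda\ge2\Per(E)/m$.

\smallskip\noindent\textit{Boundedness and partial regularity.}
Now take $\rho$ with $F\subset B_\rho$, and assume only $G\setminus E\subset B_\rho$.
Transport $\min\{\mu,\chi_E\}$ by $T$, and send the rest of $\mu$ to the rest of $F$ in any way.
This gives
\[
W_2^2(\mu,F)\le W_2^2(E,F)+2\int(|x|^2+\rho^2)(\mu-\chi_E)_+\le W_2^2(E,F)+Cv .
\]
By \eqref{eq:dilation}, also $W_2^2(\gamma G,F)\le W_2^2(E,F)+Cv$, and as before we obtain
\begin{equation}\label{eq:Lambda}
\Per(E)\le\Per(G)+\Lambda|E\sd G|\qquad\text{whenever }G\setminus E\subset B_\rho .
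\end{equation}
The competitors $E\setminus B_s(x)$ give the usual lower density estimate at all points of the support of $\chi_E$, with constants independent of the point.
As $|E|<\infty$, the set $E$ is bounded.
Enlarging $\rho$, we see that $E$ is a $\Lambda$-minimizer of the perimeter in a neighbourhood of $\overline E$.
By the regularity theory of such sets \citep[Chapters 21, 26 and 28]{Maggi12}, $E$ has an open representative with $\Haus^{d-1}(\partial E\cap B_s(x))\le Cs^{d-1}$ for all balls.
It is a $C^{1,\alpha}$ subgraph near each boundary point outside a compact set $\Sigma$, which is empty if $d\le7$ and has Hausdorff dimension at most $d-8$ otherwise.

\smallskip\noindent\textit{Proof of (ii).}
For small $|t|$, the flow $X_t$ of $\xi$ preserves volume on $E$.
Thus $W_2^2(X_t(E),F)\le\int_E|X_t-T|^2$, with equality at $t=0$.
The smooth function $\Per(X_t(E))+\frac1{2h}\int_E|X_t-T|^2$ is therefore minimal at $t=0$, and (ii) follows by differentiation.

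\smallskip\noindent\textit{Proof of (i).}
By the theorem of \citet{Brenier91}, $T=\nabla\Phi$ with $\Phi$ convex.
Since $F$ is bounded, we can take $\Phi$ Lipschitz on $\R^d$.
With $p\coloneqq(\Phi-|x|^2/2)/h$, statement (ii) becomes
\begin{equation}\label{eq:EL}
\int_{\partial E}\Div_\tau\xi=\int_{\partial E}p\,\xi\cdot\nu .
\end{equation}
Near a point of $\partial E\setminus\Sigma$, write $E=\{x_d<g(x')\}$ in a small cylinder.
Take $\xi=(-\beta'(x_d)Z(x'),\,\beta(x_d)\Div Z(x'))$, where $Z$ and $\beta$ are smooth and compactly supported in the base and the axis of the cylinder, and $\beta=1$ near the range of $g$.
Then \eqref{eq:EL} says that $g$ is a weak solution of the equation of prescribed mean curvature $p+\text{const}$.
Since $p$ is locally Lipschitz, $g\in C^{2,\alpha}$ by Schauder theory, and $H-p$ is locally constant on $\partial E\setminus\Sigma$.
Local variations in \eqref{eq:Lambda} give $|H|\le\Lambda$, so that $E$ is regular.
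By the upper density bound, the cut-off functions in \eqref{eq:cutoff} satisfy $\int_{\partial E}|\nabla_\tau\eta_k|\le C\sum_is_i^{d-2}\to0$.
The tangential divergence theorem for $\eta_kx$ now gives $\int_{\partial E}H\,x\cdot\nu=(d-1)\Per(E)$.

\smallskip\noindent\textit{Proof of (iii).}
Let $U$ be a connected component of $E$.
The set $\partial U\setminus\Sigma$ is not empty, since $\Sigma$ does not disconnect $\R^d$.
Let $x_1\ne x_2$ be two of its points.
Choose a smooth curve with endpoints outside $\overline E$ that enters $U$ transversally at $x_1$, leaves it transversally at $x_2$ and meets $\partial E$ nowhere else.
Let $\xi$ be a fine mollification of the tangent vector measure of this curve.
Then $\xi$ is divergence-free near $\overline E$, and its support meets $\partial E$ only near $x_1$ and $x_2$, where its fluxes are $-1$ and $1$.
By \eqref{eq:EL}, $(H-p)(x_1)=(H-p)(x_2)$.
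Thus $H-p$ equals a constant $b_U$ on $\partial U\setminus\Sigma$.

Define $u\coloneqq p+b_U$ on each component $U$.
This function is bounded because $H$ and $p$ are bounded on $\partial E\setminus\Sigma$ and $\overline E$, respectively.
It is locally Lipschitz on $\overline E\setminus\Sigma$, because only one component is present near each point of this set.
By construction, $T=x+h\nabla u$ in $E$ and $u=H$ on $\partial E\setminus\Sigma$.
Finally, the pointwise Hessian of $\Phi$ has determinant one a.e.\ in $E$ \citep[Theorem 4.4]{McCann97}.
By the inequality of arithmetic and geometric means its trace is at least $d$, and the singular part of $\Delta\Phi$ is non-negative.
Hence $\Delta u=(\Delta\Phi-d)/h\ge0$ in $E$.\qed

\end{document}
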